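# Integer Lagrange Multipliers for a Task Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billionnet, Costa, and Sutter bound the cost of a task allocation by dualizing the assignment constraints. When the costs and the starting solution are integers, their improvement step keeps the multipliers integral. This paper asks how much the bound can lose through this restriction. For nonnegative integer costs, we prove that some integer multipliers always give at least one sixth of the optimum cost, whatever the numbers of tasks and processors. The fraction cannot be raised above one fourth. We also compare integer with real multipliers. If the communication graph is λ-edge-connected, with λ = 2, 3, or 4, then requiring integrality loses no more than lowering every communication cost by 2/λ. These three constants are best possible when the number of processors is unrestricted. The proofs use techniques from the theory of nowhere-zero flows.

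Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization—*integer programming*; G.2.2 [**Discrete Mathematics**]: Graph Theory—*network problems*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Group connectivity, Lagrangean relaxation, saddle point, task allocation, uniform metric labeling

## 1. *Introduction*

Consider tasks that must be placed on heterogeneous processors, joined by identical links, so as to minimize execution and communication costs. Billionnet, Costa, and Sutter [1] solve this problem by branch-and-bound with a Lagrangean bound. They do not solve the dual problem exactly. Their improvement step [1, Proposition 4.1] moves one multiplier by the minimum of certain flows and residual capacities, so from an integer start it produces only integer multipliers.

How good can such multipliers be? Let OPT be the optimum cost, $\mathrm{LD}^*$ the best bound with real multipliers, and $\mathrm{ID}^*$ the best bound with integer ones. Rounding the multipliers separately gives no useful answer. It may lose nearly one unit per task, and OPT may be far smaller than the number of tasks. For nonnegative integer costs, we prove the following:

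a) Every instance satisfies $\mathrm{OPT}\le 6\,\mathrm{ID}^*$, and some instance satisfies $\mathrm{OPT}=4\,\mathrm{ID}^*>0$.

b) If the communication graph is $\lambda$-edge-connected, with $\lambda\in\{2,3,4\}$, then $\mathrm{ID}^*$ is at least the real bound obtained after subtracting $2/\lambda$ from each communication cost. No smaller constant works for all such instances.

c) If all communication costs are at least a positive integer $K$, then $\mathrm{ID}^*\ge(1-1/K)\,\mathrm{LD}^*$. The factor cannot be raised above $1-1/(K+1)$, even for instances with no duality gap.

The allocation problem is now usually called uniform metric labeling. Kleinberg and Tardos [8] proved that its linear relaxation gives at least $\mathrm{OPT}/2$, and this relaxation has value $\mathrm{LD}^*$ [12]. Komodakis and Tziritas [9] derive dual solutions with the same guarantee from the expansion moves of Boykov, Veksler, and Zabih [2]. Their solutions are divided by two to become feasible, and so need not be integral.

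The closest integral results concern graph orientations. Suppose that communication costs are 1, and that each processor refuses one task and executes the others at no cost. Then Nash-Williams' orientation theorem [10] yields $\mathrm{ID}^*\ge\lfloor \mathrm{OPT}/2\rfloor$. Related orientation theorems are known for hypergraphs [7] and for connectivity between prescribed sets [4]. For general execution costs, we know of no earlier constant bound on $\mathrm{OPT}/\mathrm{ID}^*$. Our rounding adapts the methods of Jaeger [5], Seymour [14], and Jaeger, Linial, Payan, and Tarsi [6]. The main additional difficulty in a) comes from cuts with one or two edges, across which this rounding fails.

Section 2 formulates the integer dual problem. Section 3 rounds real multipliers, and Section 4 proves the factor 6. Section 5 constructs the instances that limit these results.

## 2. *Problem Definition and the Integer Dual Problem*

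Let $T=\{1,\dots,n\}$ be the set of tasks, $P$ the set of processors, and $G=(T,U)$ the communication graph. Executing task $t$ on processor $p$ costs a nonnegative integer $q_{tp}$. An edge $[t,t']$ costs a positive integer $c_{tt'}$ if its ends are placed on different processors. For an assignment $\sigma:T\to P$, let $\mathrm{Ex}(\sigma)$ and $\mathrm{Com}(\sigma)$ be the total execution and communication costs. OPT is the minimum of their sum.

For $S\subseteq T$, let

- $e(S)$ be the number of edges with both ends in $S$, and $c(S)$ their total cost;
- $d(S)$ be the number of edges with exactly one end in $S$;
- $q_p(S)=\sum_{t\in S}q_{tp}$, and $w(S)=\sum_{t\in S}w_t$ for any vector $w$.

Let $\pi_t$ be the multiplier of the assignment constraint of task $t$, and put $w_t=\pi_t+\sum_{[t,t']\in U,\ t'>t}c_{tt'}$. Thus $w$ is integral exactly when $\pi$ is. The Lagrangean function of [1] becomes

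$$L(x,\pi)=c(T)-w(T)+\sum_{p\in P}\Big(\sum_{t\in T}(w_t+q_{tp})x_{tp}-\sum_{[t,t']\in U}c_{tt'}x_{tp}x_{t'p}\Big).$$

Its minimum over Boolean $x$ is

$$c(T)-w(T)+\sum_{p\in P}\ \min_{S\subseteq T}\big(w(S)+q_p(S)-c(S)\big).\tag{2.1}$$

We define $\mathrm{LD}^*$ and $\mathrm{ID}^*$ as the maxima of (2.1) over real and integer $w$, respectively. Hence $\mathrm{ID}^*\le \mathrm{LD}^*\le \mathrm{OPT}$. For $0\le\theta\le1$, let $\mathrm{LD}^*(\theta)$ be the real maximum after every $c_{tt'}$ is replaced by $c_{tt'}-\theta$.

Call $w$ *feasible* if

$$w(S)+q_p(S)\ge c(S)\qquad(p\in P,\ S\subseteq T),\tag{2.2}$$

and call $\mathrm{val}(w)=c(T)-w(T)$ its *value*. The next lemma restates the reduction of [1, Section 3] and checks that it preserves integrality. Its real version also holds for nonnegative real costs.

LEMMA 2.1. *$\mathrm{LD}^*$ is the largest value of a feasible vector, and $\mathrm{ID}^*$ is the largest value of a feasible integer vector.*

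PROOF. For feasible $w$, expression (2.1) equals $\mathrm{val}(w)$. Suppose instead that the minimum for some $p$ is negative. The function being minimized is submodular, so it has a smallest minimizer, which is nonempty. Choose $t$ in this set.

Raise $w_t$ by the difference $\epsilon$ between the minimum over sets avoiding $t$ and the overall minimum. The minimum for $p$ rises by $\epsilon$, and no other minimum falls. So (2.1) does not decrease, and the smallest minimizer for $p$ loses at least $t$. Repeating this, one processor after another, makes $w$ feasible. If $w$ and the costs are integral, so is every $\epsilon$. □

*Example.* Take four tasks, every two of which communicate at an odd cost $K$. For each pair of tasks, take a processor that executes this pair at cost 0 and each other task at cost $6K$. Then (2.2) reduces to $w\ge0$ and $w_t+w_{t'}\ge K$ for $t\ne t'$.

The vector with all entries $K/2$ has value $4K$, and splitting the tasks into two pairs costs $4K$. There is therefore no duality gap. However, integer solutions need $w(T)\ge 2K+1$, and $\mathrm{ID}^*=4K-1$. With integer multipliers, the zero-gap test of [1, Theorem 5.2] cannot succeed before branching.

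## 3. *Rounding the Multipliers*

In this section and the next, graphs may have loops and parallel edges. A graph is *almost 3-edge-connected* if adding one edge, possibly a loop, makes it 3-edge-connected. Graphs with one vertex are included.

For 3-edge-connected cubic graphs, the following decomposition is due to Seymour [14]. We need to allow one missing edge, so we give a proof. It uses the same rerouting argument as [3, Lemma 6.3].

LEMMA 3.1. *An almost 3-edge-connected graph $H$ has an edge set $B$ and cycles $C_1,\dots,C_s$ such that*

(i) *$H-B$ is connected;*

(ii) *each $C_i$ has at most two edges outside $B\cup C_1\cup\dots\cup C_{i-1}$;*

(iii) *every edge belongs to $B$ or to some $C_i$.*

PROOF. Let $H+[u,v]$ be 3-edge-connected. We grow a vertex set $X$ from $\{u\}$, starting with $B$ empty. We maintain (i) and (ii), and the edges covered by $B$ and the cycles always form a connected graph with vertex set $X$.

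Suppose that $X$ is not yet the whole vertex set. Take a component of $H-X$ and delete its bridges. If one piece results, call it $D$, and let $z=v$ if $v\in D$, and $z\in D$ be arbitrary otherwise. If several pieces result, they form a tree. Let $D$ be a leaf piece not containing $v$, and let $z$ be the end in $D$ of its bridge.

In either case, all edges of $H+[u,v]$ leaving $D$ are edges of $H$ leading to $X$, with at most one exception, which is incident with $z$. Consequently, in $H$:

- at least two edges join $D$ to $X$;
- every nonempty $Y\subseteq D-z$ has at least three edges to $(D-Y)\cup X$.

We seek a path $Q$ in $D$ whose ends are joined to $X$ by two distinct edges, and such that $D-E(Q)$ is connected. If a vertex of $D$ has two edges to $X$, this vertex alone will do. Otherwise, at least two vertices of $D$ have a neighbor in $X$. Call such vertices terminals. Among paths in $D$ joining distinct terminals, choose $Q$ to maximize the number of vertices in the component $C$ of $z$ in $D-E(Q)$.

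Suppose that $C\ne D$, and let $Y$ be a component of $D-C$. At least two edges join $Y$ to $C$, since $D$ has no bridge, and all of them lie on $Q$. Let $y$ and $y'$ be the first and last vertices of $Q$ in $Y$.

*Case 1. $Q$ leaves $Y$ between $y$ and $y'$.* Replace that part of $Q$ by a path inside $Y$.

*Case 2. $Q$ stays in $Y$ between $y$ and $y'$.* Then exactly two edges join $Y$ to $C$, and both ends of $Q$ lie outside $Y$. Thus $Y$ has an edge to $X$ and contains a terminal. Follow $Q$ up to $y$, and continue inside $Y$ to this terminal.

In both cases the new path gives up an edge between $Y$ and $C$ and acquires only edges inside $Y$. The component of $z$ grows, a contradiction. Hence $D-E(Q)$ is connected.

Add $E(Q)$ to $B$. This preserves (i), because $B$ previously had no edge in $D$. The next cycle consists of $Q$, its two edges to $X$, and a path of covered edges in $X$. Add the vertices of $Q$ to $X$.

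Once $X$ is the whole vertex set, each uncovered edge closes a cycle with covered edges. Append these cycles. □

LEMMA 3.2. *Let $H=(V,E)$ and $\theta$ satisfy one of the following:*

- *$H$ is connected and $\theta=1$;*
- *$H$ is almost 3-edge-connected and $\theta=2/3$;*
- *$H$ is 4-edge-connected and $\theta=1/2$.*

*If $a\in\mathbb R^V$ and $a(V)+\theta|E|$ is an integer, then some $w\in\mathbb Z^V$ satisfies*

$$w(V)=a(V)+\theta|E|,\qquad w(S)\ge a(S)+\theta e(S)\quad(S\subseteq V).$$

PROOF. Put $b_t=a_t+\theta\deg(t)/2$, counting loops twice. Then $b(V)$ is an integer. Orient $H$ arbitrarily, and write $\partial f$ for the net inflow of a function $f$ on the edges.

It suffices to find $f$ with $|f|\le\theta/2$ such that $w=b+\partial f$ is integral. Indeed, we then have $w(V)=b(V)$ and

$$w(S)\ge b(S)-\theta d(S)/2=a(S)+\theta e(S).$$

We may therefore solve $\partial f=-b$ in $\mathbb R/\mathbb Z$. Call an edge *good* if its value is within $\theta/2$ of zero. Any values prescribed outside a spanning tree extend to a solution, by working inward from the leaves. For $\theta=1$ all edges are good, and we are done.

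For $\theta=2/3$, apply Lemma 3.1 and start with a solution that vanishes on $B$. For $i=s,\dots,1$, add $0$, $1/3$, or $2/3$ around $C_i$ so that the edges mentioned in (ii) become good. The bad values form an open arc of length $1/3$, so each of these edges excludes at most one of the three choices. Later steps do not change these edges. The edges of $B$ finish with values in $\{0,\pm1/3\}$, which are good.

For $\theta=1/2$, we use the fact that a 4-edge-connected graph has two edge-disjoint spanning trees $F_1,F_2$ [11, 15]. Start with a solution equal to $1/4$ outside $F_1$. For each bad edge of $F_1$, add $1/2$ around the cycle that it closes with $F_2$. All edges of $F_1$ become good, and all other edges have value $\pm1/4$. □

THEOREM 3.3. *Let $G$ be $\lambda$-edge-connected, with $\lambda\in\{2,3,4\}$, and put $\theta=2/\lambda$. Then*

$$\mathrm{ID}^*\ge \mathrm{LD}^*(\theta).$$

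*If all communication costs are at least $K\ge1$, then $\mathrm{ID}^*\ge(1-\theta/K)\,\mathrm{LD}^*$. With $\theta=1$, both conclusions hold for every graph.*

PROOF. All these bounds are sums over the components of $G$, so assume that $G$ is connected. Let $a$ be an optimum feasible vector for the costs $c_{tt'}-\theta$. Lower one coordinate by some $\eta\in[0,1)$ so that Lemma 3.2 applies. The resulting integer vector $w$ satisfies

$$w(S)+q_p(S)-c(S)\ge-\eta>-1.$$

The left side is an integer, so $w$ is feasible. Its value is $\mathrm{LD}^*(\theta)+\eta$.

For the second statement, put $\mu=1-\theta/K$, and multiply an optimum real feasible vector by $\mu$. For each edge, add the nonnegative amount $c_{tt'}-\theta-\mu c_{tt'}$ at one of its ends. Since $q\ge0$, the result is feasible for the costs $c_{tt'}-\theta$. Its value is $\mu\,\mathrm{LD}^*$. □

Multiplying all costs by a positive integer $K$ shows that multipliers with denominator $K$ always achieve $(1-1/K)\,\mathrm{LD}^*$.

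*Example (continued).* The graph is 3-edge-connected, and $\mathrm{LD}^*(2/3)=4K-8/3$. The theorem therefore guarantees an integer bound of $4K-2$, one unit below the best.

## 4. *A Bound for Arbitrary Communication Graphs*

Theorem 3.3 gives no positive ratio when unit costs and small cuts occur together. To handle this case, we remove one side of a small cut and leave in its place an edge that only certain processors can use.

A *list instance* consists of execution costs and a graph $(T,E)$ in which each edge $\ell$ has a nonempty list $P_\ell\subseteq P$. A *placement* $\sigma$ assigns a processor to every task, and a processor from $P_\ell$ to every edge $\ell$. An end of an edge *agrees* if the edge and the task at that end have the same processor. A loop has two ends. The cost of the placement is

$$F(\sigma)=6\sum_t q_{t\sigma(t)}+\text{the number of ends that disagree}.$$

Let $e_p(S)$ count the edges inside $S$ whose lists contain $p$. A vector $w$ is feasible for the list instance if every *slack*

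$$s_p(S)=w(S)+q_p(S)-e_p(S)$$

is nonnegative. Its value is $\mathrm{val}(w)=|E|-w(T)$.

The first lemma extends the analysis of expansion moves [2, 9] to list instances.

LEMMA 4.1. *Every list instance has a placement, of cost $\tau$ say, and an integer vector $W$ with $W(T)=2|E|-\tau$, such that the numbers*

$$g_p(S)=W(S)+6q_p(S)-2e_p(S)$$

*are all nonnegative. Moreover, for each $p$ and $S$, some placement of cost at most $\tau+g_p(S)$ puts all of $S$ on $p$.*

PROOF. Given a placement $\sigma$, let $W_t$ be the number of agreeing ends at $t$, minus $6q_{t\sigma(t)}$. Then $F(\sigma)=2|E|-W(T)$.

Move $S$, together with all edges counted by $e_p(S)$, to $p$. The entries of $W$ outside $S$ do not change, and their sum on $S$ becomes at least $2e_p(S)-6q_p(S)$. The cost therefore rises by at most $g_p(S)$. Perform such a move as long as some $g_p(S)$ is negative. Each move lowers the cost by at least 1, so the process stops. □

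PROPOSITION 4.2. *Every list instance has a placement $\sigma$ and a feasible integer vector $w$ with $F(\sigma)\le6\,\mathrm{val}(w)$.*

PROOF. We use induction on the number of tasks, the empty instance being trivial. Let $G$ be the graph. Choose an inclusion-minimal nonempty $Z\subseteq T$ with $j=d(Z)\le2$, allowing $Z=T$. Denote the edges leaving $Z$ by $\ell_i=[z_i,t_i]$, with $z_i\in Z$, for $1\le i\le j$.

The graph $H=G[Z]$ is almost 3-edge-connected. Indeed, every nonempty proper subset of $Z$ has at least three leaving edges in $G$. If $j=0$, these all belong to $H$. Otherwise, consider the side of a cut of $H$ that avoids $z_1$. Only $\ell_2$ can be missing from its leaving edges, and an added edge $[z_1,z_2]$ replaces it.

Apply Lemma 4.1 to the instance on $H$, obtaining $\tau$, $W$, and $g_p$. Write

$$N=\lceil\tau/6\rceil,\qquad \rho=6N-\tau\in\{0,\dots,5\}.$$

Let $y$ be any integer vector on $Z$ such that 6 divides $y(Z)+\rho$. Apply Lemma 3.2 to $H$ with $\theta=2/3$ and $a=(W+y)/6$. It gives an integer vector $w$ on $Z$ with

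$$w(Z)=e(Z)-N+\frac{y(Z)+\rho}{6}\tag{4.1}$$

and $6w(S)\ge W(S)+y(S)+4e(S)$. Since $e(S)\ge e_p(S)$, we obtain

$$6s_p(S)\ge g_p(S)+y(S)\qquad(p\in P,\ S\subseteq Z).\tag{4.2}$$

It remains to choose $y$ and to extend $w$ outside $Z$. Let $\mathbf 1_z$ denote the unit vector at $z$.

*Case 1. $j=0$ or $\rho\ge4$.* Take $y=-\rho\mathbf 1_z$ for any $z\in Z$. By (4.2), every slack on $H$ exceeds $-1$ and hence is nonnegative. By (4.1), $w$ has value $N$ on $H$.

Induction gives $\sigma'$ and $w'$ for $G-Z$. Join $w$ and $w'$, and add 1 at $z_i$ for each $i$ to pay for $\ell_i$. This vector is feasible for $G$ and has value $N+\mathrm{val}(w')$.

Join the two placements, and place each $\ell_i$ anywhere in its list. Since $2j\le\rho$, the cost is at most

$$\tau+2j+F(\sigma')\le6N+6\,\mathrm{val}(w').$$

*Case 2. $j\in\{1,2\}$ and $\rho\le3$.* Take

$$y=\begin{cases}-\rho\,\mathbf 1_{z_1}&\text{if }j=1,\\ \mathbf 1_{z_1}+(5-\rho)\mathbf 1_{z_2}&\text{if }j=2.\end{cases}$$

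Thus $y(Z)+\rho=6(j-1)$. Let $P^*$ be the set of processors $p$ such that

- $p$ belongs to the list of every $\ell_i$, and
- $g_p(S)\le\rho$ for some $S\subseteq Z$ containing every $z_i$.

If $P^*$ is empty, let $G'=G-Z$. Otherwise, form $G'$ by adding to $G-Z$ an edge $\ell^*=[t_1,t_j]$ with list $P^*$. This edge may be a loop. Induction gives $\sigma'$ and $w'$ for $G'$.

We first show that the joined vector $(w,w')$ is feasible for $G$. Fix $p$ and $R\subseteq T$, and put $S=R\cap Z$. Let $k$ be the number of edges $\ell_i$ counted by $e_p(R)$. The slack of $R$ is $s_p(S)-k$ plus the slack of $R-Z$ in $G-Z$, and this last slack is nonnegative. We use (4.2) and the integrality of $s_p(S)$.

- If $k=0$, then $y(S)>-6$, so $s_p(S)\ge0$.
- If $k=1$ and $j=2$, then $y(S)\ge1$, so $s_p(S)\ge1$.
- If $k=j$ and $p\notin P^*$, then $g_p(S)>\rho$ and $y(S)=y(Z)$. Hence $6s_p(S)>6(j-1)$, so $s_p(S)\ge k$.
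- If $k=j$ and $p\in P^*$, then $6s_p(S)\ge6(j-1)-\rho$, so $s_p(S)\ge k-1$. In this case $\ell^*$ is counted in the constraint of $G'$ for $p$ and $R-Z$. The slack of $R-Z$ in $G-Z$ is therefore at least 1.

This proves feasibility. By (4.1), the joined vector has value $N+\mathrm{val}(w')$ if $P^*$ is nonempty, and $N+1+\mathrm{val}(w')$ if it is empty.

If $P^*$ is empty, join the placements as in Case 1. The cost is at most

$$\tau+4+F(\sigma')\le6(N+1)+6\,\mathrm{val}(w').$$

Otherwise, $\sigma'$ puts $\ell^*$ on some $p\in P^*$. By Lemma 4.1 and the definition of $P^*$, there is a placement of $H$ of cost at most $\tau+\rho=6N$ with every $z_i$ on $p$. Use it on $Z$, and put every $\ell_i$ on $p$. The ends at the $z_i$ agree, and the ends at the $t_i$ cost no more than those of $\ell^*$ did. The total is at most $6N+F(\sigma')\le6N+6\,\mathrm{val}(w')$. □

The main result follows.

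THEOREM 4.3. *Every task allocation instance with nonnegative integer costs has an assignment $\sigma$ and a feasible integer vector $w$ such that*

$$\mathrm{val}(w)\ge \mathrm{Ex}(\sigma)+\tfrac16\,\mathrm{Com}(\sigma).$$

*In particular, $\mathrm{OPT}\le6\,\mathrm{ID}^*$. Both can be found in time polynomial in the input length and the sum of the communication costs.*

PROOF. Replace each edge $[t,t']$ by $c_{tt'}$ parallel edges with list $P$. Feasibility and value are unchanged, and every placement satisfies $F(\sigma)\ge6\,\mathrm{Ex}(\sigma)+\mathrm{Com}(\sigma)$. Apply Proposition 4.2.

For the running time, the induction has at most $n$ stages. The set $Z$ is a component left after deleting at most two edges, so it can be found by enumeration. Each $g_p$ can be minimized, with or without prescribed members of $S$, by one maximum flow [13]. If every task starts on a cheapest processor, Lemma 4.1 needs at most $2|E|$ moves. Finally, each path in Lemma 3.1 is found by at most $n$ reroutings. □

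## 5. *Worst-Case Instances*

All graphs in this section are simple, and the number of processors is not restricted. We begin with a limit on the constant in Theorem 4.3.

PROPOSITION 5.1. *There is a planar instance with unit communication costs for which $\mathrm{OPT}=4$ and $\mathrm{ID}^*=1$.*

PROOF. Let $G$ be the truncated icosahedron. It is cubic, with 60 vertices, 90 edges, and 12 disjoint pentagons. Its planar dual is a dodecahedron with a new vertex joined to the corners of each face, and the only triangles of this dual are its faces. Hence every cut of $G$ with at most three edges isolates a single vertex.

For each edge $[t,t']$, take a processor that charges 4 for each of $t,t'$ and 0 for the other tasks. An assignment cutting at most three edges puts at least 59 tasks on one processor, so it pays an execution cost of at least 4. Separating the two ends of an edge from the other tasks can be done at total cost 4. Thus $\mathrm{OPT}=4$.

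Suppose that a feasible integer vector has value at least 2. After raising a coordinate, we may assume that $w(T)=88$. For an edge $[t,t']$, constraint (2.2) on $T-\{t,t'\}$ gives $88-w_t-w_{t'}\ge85$, that is, $w_t+w_{t'}\le3$.

These 90 sums add up to $3\cdot88=270-6$, so at most six of them differ from 3. But the five sums around a pentagon have an even total, so every pentagon contains such an edge. This contradiction gives $\mathrm{ID}^*\le1$, and Theorem 4.3 gives equality. □

Next, we show that a fixed fraction of the bound can be lost even when a real saddle point exists.

PROPOSITION 5.2. *For every integer $K\ge1$ and every $\epsilon>0$, there is an instance with all communication costs equal to $K$ such that*

$$\mathrm{LD}^*=\mathrm{OPT}\qquad\text{and}\qquad \mathrm{ID}^*<\Big(\frac K{K+1}+\epsilon\Big)\mathrm{OPT}.$$

PROOF. Join two tasks $u,v$, called hubs, by $M$ paths with $r\ge1$ inner tasks each, where $r+1$ divides $M$. A *side* consists of one hub and, on each path, a possibly empty segment of inner tasks starting next to that hub. For each side with $k$ inner tasks, take a processor that charges $\lceil k/(r+1)\rceil$ for its hub, 0 for its inner tasks, and $c(T)$ for every other task.

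Put $b=0$ at the hubs and $b=K-1/(r+1)$ elsewhere. Since $b\ge0$, we need to check (2.2) only for subsets of the processor's own side. A subset containing the hub and $k'\le k$ inner tasks has at most $k'$ edges, and the charge for the hub covers the deficit $k'/(r+1)$. A subset without the hub consists of paths with $k'\le r$ tasks, and $Kk'-k'/(r+1)\ge K(k'-1)$.

Thus $b$ is feasible. Its value is $KM+Mr/(r+1)$, which is also the cost of using the sides $\{u\}$ and $T-\{u\}$. There is no duality gap.

Let $w$ be a feasible integer vector, and put $h=w-b$. Constraint (2.2) gives $h(S)>-1$ for every side $S$. On each path, sum $h$ over the first $i$ inner tasks from $u$, for $i=0,\dots,r$. The $i$th sum is congruent to $i/(r+1)$ modulo 1. The largest and smallest sums therefore differ by at least $r/(r+1)$.

Let $S$ be the side of $u$ that stops at the smallest sum on each path. Let $S'$ be the complement of the side of $u$ that stops at the largest sums. Then $S'$ is a side of $v$, and

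$$-2<h(S)+h(S')\le h(T)-\frac{Mr}{r+1}.$$

Hence $\mathrm{val}(w)=\mathrm{val}(b)-h(T)<KM+2$. Take $r$ and $M$ large. □

It remains to show that the constants $2/\lambda$ are exact. The next lemma chooses execution costs that impose a constraint on every connected set.

LEMMA 5.3. *Let all communication costs of $G$ equal 2, let $0\le\theta\le1$, and let $b\in\mathbb R^T$ be nonpositive. There are nonnegative integer execution costs such that, for every feasible integer vector $w$, the vector $h=w-b$ satisfies*

$$\mathrm{LD}^*(\theta)-\mathrm{val}(w)\ge h(T),$$

*and $h(S)>-\theta d(S)/2-1$ whenever $G[S]$ is connected.*

PROOF. Put $a_t=b_t-\theta\deg(t)/2\le0$. Create a processor $p$ for each nonempty connected set $S$. On $S$, consider the nonnegative vector with entries $(1-\theta)\deg_{G[S]}(t)/2-a_t$, and raise one entry by less than 1 to make its sum an integer. Apply Lemma 3.2 to this vector on $G[S]$, with parameter 1. We obtain nonnegative integers $q_{tp}$, for $t\in S$, such that

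$$a(R)+q_p(R)\ge(2-\theta)e(R)\quad(R\subseteq S),\qquad a(S)+q_p(S)<(2-\theta)e(S)+1.$$

Give the tasks outside $S$ a sufficiently large cost on $p$. Then $a$ is feasible for the communication costs $2-\theta$, with value $2|U|-b(T)$. This proves the first inequality. For the second, (2.2) gives

$$w(S)\ge2e(S)-q_p(S)>a(S)+\theta e(S)-1=b(S)-\theta d(S)/2-1.\qquad\square$$

THEOREM 5.4. *Let $\lambda\in\{2,3,4\}$ and $0\le\theta<2/\lambda$. Among instances with a $\lambda$-edge-connected communication graph and all communication costs equal to 2, the difference $\mathrm{LD}^*(\theta)-\mathrm{ID}^*$ is unbounded above.*

PROOF. Fix $\theta'$ with $\theta<\theta'<2/\lambda$. We join two hubs $u,v$ by $M\ge2$ copies of a graph that we call a *strip*. The copies share only the hubs, where we put $b=0$.

A set $A$ of inner vertices of a strip is a *left set* if $A\cup\{u\}$ and its complement both induce connected subgraphs of the strip. Let $\delta(A)$ count the edges between these two sets. We shall choose the strip, and $b\le0$ on its inner vertices, with the following property.

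($*$) If $h\equiv-b\pmod 1$, then no real $\gamma$ satisfies $|h(A)-\gamma|\le\theta'\delta(A)/2$ for all left sets $A$.

Assume ($*$). Apply Lemma 5.3, and put $h=w-b$ for an optimum feasible integer vector $w$. A finite family of intervals with no common point contains two disjoint intervals. So each copy of the strip has left sets $A,A'$ with

$$h(A')-h(A)>\theta'\big(\delta(A)+\delta(A')\big)/2.$$

Let $S$ consist of $u$ and all the sets $A$. Let $S'$ be the complement of the set consisting of $u$ and all the sets $A'$. Both are connected, and $\Delta=(d(S)+d(S'))/2\ge M$. Therefore

$$-\theta\Delta-2<h(S)+h(S')<h(T)-\theta'\Delta.$$

It follows that $\mathrm{LD}^*(\theta)-\mathrm{ID}^*\ge h(T)>(\theta'-\theta)M-2$, as required. We now construct the strips.

*Case $\lambda=2$.* Take a path from $u$ to $v$ with $N$ inner vertices, and put $b=-1/N$ on each. Its initial segments have $\delta=1$, and their $h$-sums run through all multiples of $1/N$ modulo 1. One of these sums is at distance at least $1/2-1/(2N)$ from any given $\gamma$. This proves ($*$) for large $N$.

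*Case $\lambda=4$.* Take a row of $N$ copies of $K_4$, each with two left and two right vertices. Match the right vertices of each copy to the left vertices of the next. Join $u$ to the first two left vertices and $v$ to the last two right vertices. Put $b=-1/(4N)$ on every inner vertex. Initial segments of the row have $\delta=2$, and the preceding argument applies because $\theta'<1/2$.

*Case $\lambda=3$.* Choose positive integers $k$ and $N$ with

$$k/3>\theta'(1+k/2),\qquad (k+1)/N<2/3-\theta'.$$

Take a ladder with $N+k$ rungs. Join $u$ to both ends of the first rung and $v$ to both ends of the last. Put $b=-1/3-1/N$ on the upper rail and $b=-2/3$ on the lower rail. The first $i$ upper vertices and the first $j$ lower vertices form a left set with $\delta=2+|i-j|$.

Suppose that ($*$) fails for $h$ and $\gamma$. Let $\alpha_i$ be the $h$-sum of the first $i$ upper vertices, minus $\gamma$. Let $\beta_j$ be the negative of the $h$-sum of the first $j$ lower vertices. Then

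$$|\alpha_i-\beta_j|\le\theta'(1+|i-j|/2),\tag{5.1}$$

and, modulo 1, we have $\alpha_i\equiv i/3+i/N-\gamma$ and $\beta_j\equiv j/3$.

Let $\epsilon_i$ be the fractional part of $i/N-\gamma-1/3$. Choose $0\le i_0<N$ with $\epsilon_{i_0}<1/N$. For $i_0\le i\le i_0+k$, we then have $0\le\epsilon_i<2/3-\theta'$. Consequently,

$$2/3-\epsilon_i>\theta',\qquad 1-\epsilon_i>3\theta'/2.$$

The congruences and (5.1) now leave only one possibility for each of the following differences:

$$\alpha_i-\beta_i=1/3+\epsilon_i\quad(i_0\le i\le i_0+k),\qquad \alpha_i-\beta_{i+1}=\epsilon_i\quad(i_0\le i<i_0+k).$$

Thus $\beta$ increases by exactly $1/3$ at each of $k$ consecutive steps. This gives $\alpha_{i_0+k}-\beta_{i_0}>k/3>\theta'(1+k/2)$, contrary to (5.1).

Finally, in all three cases the hubs are joined by at least $\lambda$ edge-disjoint paths, and every inner vertex has $\lambda$ edge-disjoint paths to $\{u,v\}$. The graphs are therefore $\lambda$-edge-connected. □

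## 6. *Concluding Remarks*

Theorems 3.3 and 5.4 determine the loss per edge exactly for edge-connectivity 2, 3, and 4. We do not know whether the formula $2/\lambda$ remains valid for larger $\lambda$. The upper bounds on $\mathrm{ID}^*$ apply to every procedure that keeps the multipliers integral. The lower bounds concern the multipliers constructed here, and we do not claim that the ascent of [1] attains them.

The supremum of $\mathrm{OPT}/\mathrm{ID}^*$ lies between 4 and 6, and we have not determined it. The upper bound would drop to 5 under the conjecture of [6] that every 3-edge-connected graph is $\mathbb Z_5$-connected. This means that, over $\mathbb Z_5$, every zero-sum boundary $\partial f$ can be realized while one prescribed value is avoided on each edge.

To see this, note first that the conjecture extends to any $H$ for which $H+[u,v]$ is 3-edge-connected, with $u\ne v$. Glue five copies of $H$ in a ring, identifying $v$ in each copy with $u$ in the next. The ring is 3-edge-connected. Given a boundary $b$ for $H$, prescribe on the ring the sum of the boundaries $b+i(\mathbf 1_u-\mathbf 1_v)$ of the copies $i\in\mathbb Z_5$. A solution has boundary $b+(i+s)(\mathbf 1_u-\mathbf 1_v)$ on copy $i$, for a common $s$, so one copy realizes $b$.

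Now forbid the value 4, and let each edge give $f/5$ to its head and $(3-f)/5$ to its tail. This yields Lemma 3.2 for almost 3-edge-connected graphs with $\theta=3/5$, whenever $5a$ is integral. The existence proof of Section 4 then applies with 5 in place of 6, and with $y=\mathbf 1_{z_1}+(4-\rho)\mathbf 1_{z_2}$ when $j=2$ in Case 2.
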